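# Non-Reactive Policy Finetuning to Any Accuracy from a Fixed Amount of Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When switching policies is expensive, a learner may have to turn its offline dataset into one exploration policy, deploy it, and learn from whatever comes back. The existing guarantee for this protocol discards transitions that are rare in the dataset. It therefore needs order $1/\varepsilon$ offline samples to reach accuracy $\varepsilon$, even under uniform coverage.

We show that a fixed dataset suffices for every accuracy, and we determine its size. With $S$ states, $A$ actions and horizon $H$, $\widetilde\Theta(HSA)$ offline samples per step–state–action triple are necessary and sufficient for one non-reactive policy to learn from $\mathrm{poly}(H,S,A)/\varepsilon^2$ episodes. Below this threshold, and up to horizon factors, $(SA)^\alpha$ samples per triple give an optimal online cost of $\varepsilon^{-(1+1/\alpha)}$. With a larger fixed dataset, the same algorithm attains the minimax rate of adaptive reward-free exploration. A fixed dataset also suffices in linear MDPs.

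## 1 Introduction

Reinforcement learning systems often start from logged data and are then allowed to collect more. If each new policy must be reviewed before deployment, it is attractive to collect all the new data with one **non-reactive** policy, chosen in advance and never updated. Without prior information this can take exponentially many episodes (Xiao et al., 2022).

Zhang and Zanette (2023) showed that offline data can remove this obstacle. Their algorithm keeps the transitions observed $\widetilde\Omega(H^2)$ times and explores the resulting *sparsified MDP* at the minimax rate. The deleted transitions leave a bias in their bound that online data cannot reduce. Making it smaller than $\varepsilon$ takes $\widetilde O(H^4S^2A/\varepsilon)$ offline samples when the data are uniform.

**Exploring through transitions that were never observed.** This requirement looks unavoidable. A transition of probability $\varepsilon$ can matter, and a fixed dataset will miss it once $\varepsilon$ is small. The optimal policy may even cross many such transitions in a row. We show that the requirement can nevertheless be removed, because an exploration policy can guess where the missing transitions start. Their rarity pays for the guesses.

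**Contributions.**

- We give a polynomial-time design whose offline requirement does not depend on $\varepsilon$ and whose guarantee has no bias (Theorem 5.1).
- With more offline data, still independent of $\varepsilon$, the design attains the minimax online rate (Theorem 5.2).
- We prove a lower bound that matches the offline threshold for the $\varepsilon^{-2}$ rate up to logarithms. It also identifies the online exponent below the threshold (Theorem 5.3 and Corollary 5.4).
- We extend accuracy-independent design to linear MDPs (Theorem 5.5).

## 2 Related Work

**Non-reactive design.** The protocol is due to Zhang and Zanette (2023), following the contextual bandit design of Zanette et al. (2021). Redirecting rare transitions to an absorbing state also appears in Qiao et al. (2022). Without offline data, about $H$ deployments are needed for polynomial sample complexity (Barnea et al., 2026).

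**Reward-free exploration.** Jin et al. (2020a), Li et al. (2023) and Ridel and Cohen (2026) first learn an exploration policy and then deploy it. Their first stage is adaptive, and its cost grows as $1/\varepsilon$. We borrow from this line of work the use of one reaching policy per target and the log-barrier design.

**Weak coverage and transfer.** Relaxations of bounded density ratios are studied by Xie and Jiang (2020) and Amortila et al. (2024). Wagenmaker et al. (2024) transfer exploration policies from an imprecise simulator. Their simulator error may exceed $\varepsilon$, but it must be small relative to a reachability parameter. We make no reachability assumption.

## 3 Setup

We write $C$ for universal constants and $C_q$ for constants depending only on $q$. Both may change between lines.

**Markov decision process.** The MDP has $S$ states, $A\ge2$ actions, horizon $H\ge2$ and initial state $s_1$. A *triple* $x=(h,s,a)$ has step $h(x)=h$ and next-state law $P_x$. There are $M=HSA$ triples. Rewards are deterministic and lie in $[0,1]$.

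A *row* is a set of triples known to share their next-state law. In the general model each triple is its own row. In the time-homogeneous model, a row consists of the $H$ triples with a given $(s,a)$. The number of rows is $D=HSA$ or $D=SA$, respectively.

### 3.1 Interaction protocol

The offline dataset has $N(i)$ samples from row $i$, of which $N(i,s')$ lead to $s'$. Given the counts $N(i)$, the next states are independent draws from the true laws. This includes i.i.d. sampling from a data distribution.

The learner uses the dataset to choose $\pi_{ex}$. As in Zhang and Zanette (2023), this is a mixture of deterministic Markov policies, one of which is drawn at the start of each episode. The learner runs $\pi_{ex}$ for $K$ episodes, receives a reward function, and outputs $\pi_{final}$.

For a failure probability $\delta\in(0,1)$, put
$$\iota=\log(12M^2/\delta),\qquad L=S\log(KM/\delta).$$

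## 4 Algorithm: random waypoints for experimental design

### 4.1 Intuition

Suppose that no policy reaches $x$ with probability above $p$. Then $P_x$ only needs to be estimated to accuracy about $\varepsilon/p$, which takes about $p^2/\varepsilon^2$ visits. An exploration policy that reaches $x$ with probability $p^2$ is therefore enough for the $\varepsilon^{-2}$ rate.

A transition missed by $n$ samples has probability at most about $1/n$. Guessing the triple where it starts succeeds with probability $1/M$. When $n\ge M$, guessing at worst squares the probability of crossing it.

The difficulty is that transitions do not divide neatly into known and missed ones. Much of the probability may lie on edges observed once, and some of those observations are flukes. Our analysis uses such edges without estimating them individually.

### 4.2 Retained MDP

The algorithm has an integer parameter $n$. A row is *rich* if $N(i)\ge nM/D$, so that each of its triples can be given $n$ samples of its own. Let $\Phi=6H^2\log(12HS^2A/\delta)$, the threshold of Zhang and Zanette.

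**Definition 4.1 (Retained MDP).** An edge $(i,s')$ is *retained* if row $i$ is rich or $N(i,s')\ge\Phi$. The MDP $\mathcal M^\circ$, with kernel $P^\circ$, has the true probabilities on retained edges. All other probability goes to an absorbing state $s^\dagger$ with zero reward.

A rich row keeps every edge, including those never observed. Thus $\mathcal M^\circ$ contains the sparsified MDP, and **it is the true MDP when all rows are rich**. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$ in $\mathcal M^\circ$. We write $d^*(x)=\max_\pi d^\pi(x)$ and $d^{ex}=d^{\pi_{ex}}$.

Define a proxy kernel $Q$ as follows. On rich rows, $Q=P$. On other rows, $Q$ gives mass $N(i,s')/N(i)$ to each retained edge and the rest to $s^\dagger$. The learner has $n$ independent draws from each $Q_x$: real ones on rich rows and simulated ones elsewhere.

### 4.3 Offline design of experiments

Split these draws into $J=\lceil8\iota\rceil$ batches, each with $b=\lfloor n/J\rfloor$ draws per triple. For each batch $j$ and triple $x$, use backward induction to compute a deterministic policy $\widehat\pi^{x,j}$. It maximizes, from every starting point, the probability of visiting $x$ under the empirical kernel of batch $j$.

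> **Algorithm 1: Route$(t,x)$.** Returns decision rules for steps $t,\dots,h(x)$.
>
> 1. Draw a fair coin, a uniform triple $y$ and a uniform batch $j$.
> 2. If the coin is heads and $t\le h(y)<h(x)$, return Route$(t,y)$ followed by an independent Route$(h(y)+1,x)$.
> 3. Otherwise return steps $t,\dots,h(x)$ of $\widehat\pi^{x,j}$.

The recursion makes fewer than $2H$ calls, all before the episode starts.

A second component is needed only for Theorem 5.2. Let $\widehat d^\pi(i)$ be the expected number of visits to row $i$ under the empirical kernel of all $n$ draws. Let $\pi_{bal}$ maximize $\sum_i\log(\widehat d^\pi(i)+\lambda)$, where
$$\lambda=2H^2\beta,\qquad \beta=\frac{(S+1)\log(n+1)+\iota}{n}.$$
This is a concave program over occupancy measures.

With probability $1/2$, the policy $\pi_{ex}$ plays $\pi_{bal}$. Otherwise it draws a uniform triple $x$, plays Route$(1,x)$, and then takes a fixed action. The design does not use $\varepsilon$ or $K$.

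### 4.4 Online and planning phase

Each online trajectory is sent to $s^\dagger$ at its first non-retained edge, which makes it a trajectory of $\mathcal M^\circ$. Let $\widetilde P$ be the row-wise empirical kernel of these trajectories, arbitrary on unvisited rows. The output $\pi_{final}$ is a deterministic optimal policy for $\widetilde P$ and the given reward.

## 5 Main Result

Let $\mathrm{Gap}$ be the suboptimality of $\pi_{final}$ in $\mathcal M^\circ$, maximized over all reward functions.

**Theorem 5.1.** Let $q>1$ and suppose that
$$n\ge C_q\,\iota\,\big(H^{(q-2)_+}M\big)^{1/(q-1)}.\tag{5.1}$$
With probability at least $1-\delta$,
$$d^{ex}(x)\ge\frac{d^*(x)^q}{C_qM}\qquad\text{for every triple }x,\tag{5.2}$$
and, if $q\ge2$,
$$\mathrm{Gap}\le C_qH^2S\,(ML/K)^{1/q}.\tag{5.3}$$

For $q\ge2$, condition (5.1) reads $n\ge C_q\iota H(SA)^{1/(q-1)}$. In particular, $n=O(HSA\,\iota)$ gives the $\varepsilon^{-2}$ rate at every accuracy.

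**Theorem 5.2.** If $n\ge CH^6S^4A^3\iota$, then with probability at least $1-\delta$,
$$\mathrm{Gap}\le C\Big(H\sqrt{DL/K}+H^2DL/K\Big).$$

For $\varepsilon\le1$, this gives $\widetilde O(H^2S^2A/\varepsilon^2)$ episodes in the homogeneous model and $\widetilde O(H^3S^2A/\varepsilon^2)$ in the general one. These are the minimax rates of fully adaptive reward-free exploration (Jin et al., 2020a; Ridel and Cohen, 2026).

The lower bound allows a larger class of learners. Call a learner *non-adaptive* if it fixes $K$ policies before seeing any online data. They may be distinct, randomized, and history-dependent within an episode. The learner may also know the reward and $\varepsilon$ in advance.

**Theorem 5.3.** Consider the general model. Let $n,k\ge1$ be integers, $S\ge8$, $H\ge8k\log_2S$, and $0<\varepsilon\le(8kn)^{-k}/(30\sqrt n)$. Suppose that a non-adaptive learner with $n$ offline samples per triple finds an $\varepsilon$-optimal policy with probability at least $3/4$ in every MDP. Then
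$$K\ge\frac1{864\,\varepsilon^2}\Big(\frac{M}{88k^2n}\Big)^k.$$

**Corollary 5.4.** Fix $q\ge2$ and $B\ge1$, and let $S\ge8$ and $H\ge8\lceil\log M\rceil\log_2S$. If for every $\varepsilon\in(0,1)$ such a learner succeeds with $K\le M^B\varepsilon^{-q}\log^B(e/\varepsilon)$, then
$$n\ge c_{q,B}\,\big(M/\log^qM\big)^{1/(q-1)}$$
for a constant $c_{q,B}>0$.

We now read these results in three regimes.

**At the threshold.** Take $q=2$ and constant confidence. In the setting of Corollary 5.4, the number $n^*$ of samples per triple needed for a polynomial $\varepsilon^{-2}$ rate satisfies
$$\frac{HSA}{\log^2(HSA)}\lesssim n^*\lesssim HSA\log(HSA).$$
In either model, $\widetilde O(H^2S^2A^2)$ uniformly distributed offline samples suffice in total.

**Below the threshold.** Let $H=(SA)^{o(1)}$ satisfy the condition of Corollary 5.4, and let $n=(SA)^\alpha$ with $\alpha>0$. The infimum of the exponents $q$ for which $\mathrm{poly}(M)\,\varepsilon^{-q}$ episodes suffice is exactly
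$$\max\{2,\ 1+1/\alpha\}.$$
Polynomial learning is thus possible with far fewer than $S$ samples per row, when the sparsified MDP may have no edges at all.

**Partial coverage.** Theorems 5.1 and 5.2 hold for arbitrary counts. The value of any policy in $\mathcal M^\circ$ lies between its sparsified value and its true value. Theorem 5.2 therefore keeps the online rate of Zhang and Zanette and competes with a value at least as large. The improvement comes from rich rows. We do not claim accuracy independence under single-policy concentrability alone.

Finally, consider a linear MDP (Jin et al., 2020b) on arbitrarily large finite state and action spaces. Here $P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle$ for known features $\phi(s,a)\in\mathbb R^d$. We assume $\|\phi\|\le1$ and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d\|f\|_\infty$. Rewards are linear, with coefficient norm at most $\sqrt d$.

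**Theorem 5.5.** Suppose that at every step the offline features satisfy $\sum\phi\phi^\top\succeq nI$, where $n\ge CH^8d^{18}\log(Hd/\delta)$. One can design a non-reactive policy from these data such that $K$ episodes give, with probability at least $1-\delta$ and for all linear rewards, suboptimality at most
$$CH^3d^5\sqrt{\log(KHd/\delta)/K}$$
in the true MDP.

**What remains open.** For $q>2$, our offline upper and lower bounds differ by $H^{(q-2)/(q-1)}$, up to logarithms. Adding the step to the state makes the hard instances homogeneous. The exponent of $SA$ is therefore tight in that model too, but we do not determine the exponent of $H$ there. The polynomials in Theorem 5.5 and the offline size in Theorem 5.2 are not optimized, and we make no computational claim for Theorem 5.5.

## 6 Proof

We prove the coverage bound (5.2) here. Appendix A proves the supporting lemmas, (5.3) and Theorem 5.2. Appendices B and C treat the lower bound and linear MDPs.

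**Lemma 6.1.** With probability at least $1-\delta/6$, for every policy and triple, the visit probabilities under $Q$ and $P^\circ$ are within a factor $e$ of each other.

Condition on the counts and on the data in rows that are not rich. This fixes $Q$ and $\mathcal M^\circ$, and leaves the draws from $Q$ independent. Condition (5.1) gives
$$b^{q-1}\ge C_qH^{(q-2)_+}M,\tag{6.1}$$
with $C_q$ as large as we need.

A *node* is a pair $z=(t,s)$. For a function $f$ on nodes, write $Q_yf=\sum_{s'}Q_y(s')f(h(y)+1,s')$. All functions below vanish at $s^\dagger$. For $t\le h(x)$, let $\mathcal Y(z,x)$ be the set of triples $y$ with $t\le h(y)<h(x)$.

**Controlling overestimation.** Consider one batch, with empirical kernel $\widehat Q$ and policy $\widehat\pi^x$. Let $\widehat U^x(z)$ and $U^x(z)$ be the probabilities that this policy visits $x$ from $z$ under $\widehat Q$ and $Q$, respectively.

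**Lemma 6.2.** For each $x$, with probability at least $3/4$, we have $U^x(z)\ge e^{-q}\,\widehat U^x(z)^q$ for all $z$.

**Controlling underestimation.** Fix a deterministic policy $\pi^x$ that maximizes the probability of visiting $x$ under $Q$ from every node. Call this probability $p^x(z)$, and let $G^x(z)$ be its counterpart for the same policy under $\widehat Q$. Different steps use independent samples, so $\mathbb EG^x(z)=p^x(z)$. Our potential is the deterministic quantity
$$T^x(z)=\mathbb E\big[G^x(z)^q\big]\ge p^x(z)^q.$$
Put $c=(4e)^{-q}/8$. The next lemma says that either a useful waypoint exists or the empirical model already finds the target.

**Lemma 6.3.** For every $(z,x)$, at least one of the following holds:

1. $\displaystyle\sum_{y\in\mathcal Y(z,x)}p^y(z)^q\,Q_yT^x\ge\frac{2M}{c}\,T^x(z)$.
2. $\Pr\big(G^x(z)^q\ge4^{-q}T^x(z)\big)\ge3/4$.

**Combining the two bounds.** Suppose that $(z,x)$ satisfies alternative 2. Since $\widehat U^x\ge G^x$, Lemma 6.2 shows that each batch has $U^x(z)\ge8cT^x(z)$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the batches have this property, except with probability $e^{-J/8}$. A union bound makes this true for all such pairs with probability at least $1-\delta/12$. Fix batches for which it is true.

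Let $W^x(z)$ be the probability that Route$(t,x)$ visits $x$ from $z=(t,s)$ under $Q$. Algorithm 1 gives
$$W^x(z)\ge\frac1{2J}\sum_{j=1}^JU^{x,j}(z)+\frac1{2M}\sum_{y\in\mathcal Y(z,x)}W^y(z)\,Q_yW^x.\tag{6.2}$$

We show that $W^x(z)\ge cT^x(z)$ for all pairs, by induction on $h(x)-t$. Under alternative 2, the first term of (6.2) is at least $\frac12\cdot\frac14\cdot8cT^x(z)=cT^x(z)$.

Under alternative 1, both factors in the second sum concern shorter intervals. Hence
$$W^x(z)\ge\frac{c^2}{2M}\sum_yT^y(z)\,Q_yT^x\ge\frac{c^2}{2M}\sum_yp^y(z)^q\,Q_yT^x\ge cT^x(z).$$
This also covers $t=h(x)$, where alternative 1 forces $T^x(z)=0$.

It follows that $\pi_{ex}$ visits $x$ under $Q$ with probability at least $c\,p^x(1,s_1)^q/(2M)$. Lemma 6.1 turns this into (5.2). ∎

## Appendix A. Proof of the main result

### A.1 Proof of Lemma 6.1

This is the multiplicative accuracy argument of Zhang and Zanette (2023). Let $p$ and $\widehat p$ be the true and empirical probabilities of an edge in row $i$. By the Chernoff bound, with probability at least $1-\delta/6$, all edges satisfy $N(i)\,\mathrm{kl}(\widehat p,p)\le\Phi/(6H^2)$.

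Suppose that $N(i)\widehat p\ge\Phi$, and put $\rho=p/\widehat p$. The inequality $\mathrm{kl}(\widehat p,p)\ge(\widehat p-p)^2/(2\max\{\widehat p,p\})$ gives
$$(1-\rho)^2\le\max\{1,\rho\}/(3H^2).$$
This forces $\rho\le3$, and then $|1-\rho|\le1/H$. A path to a triple has at most $H-1$ edges, so its probabilities under $Q$ and $P^\circ$ are within a factor $e$. Summing over paths finishes the proof. ∎

### A.2 Proof of Lemma 6.2

We need a moment bound that does not depend on the sample size. For $q=2$ it follows from the queueing inequality of Kingman (1962), whose drift argument we adapt.

**Lemma A.1.** Let $X_1,X_2,\dots$ be bounded, nonnegative and i.i.d., with $\mathbb EX_1^q=1$. For every $b$,
$$\mathbb E\Big(\sum_{i\le b}(X_i-1)\Big)_+^{q-1}\le C_q.$$

*Proof.* Put $u_i=X_i-1$ and $\mu=-\mathbb Eu_i\ge0$. For $t\ge-1$, let $\Psi(t)=(1+t)^q-1-qt\ge0$. Then $\mathbb E\Psi(u_i)=q\mu$. If $\mu=0$, then $u_i=0$ almost surely, so assume $\mu>0$.

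On $[-1,\infty)$, the function $\Psi(t)$ is within $q$-dependent constant factors of $t^2(1+|t|)^{q-2}$. Therefore, for $a\ge1$,
$$a^q\Psi(t/a)\le C_qt^2(a+|t|)^{q-2}\le C_qa^{(q-2)_+}\Psi(t).$$

Let $R_0=0$ and $R_i=(R_{i-1}+u_i)_+$. Then $R_b\ge(\sum_{i\le b}u_i)_+$. Also, $R_b$ has the law of $\max_{0\le j\le b}\sum_{i\le j}u_i$, so $\mathbb E\Psi(R_b)$ is nondecreasing in $b$. With $a=1+R_b$ and $u=u_{b+1}$,
$$\Psi(R_{b+1})\le\Psi(R_b+u)=\Psi(R_b)+q(a^{q-1}-1)u+a^q\Psi(u/a).$$
Take expectations and divide by $q\mu$ to obtain
$$\mathbb Ea^{q-1}\le1+C_q\,\mathbb Ea^{(q-2)_+}\le1+C_q\big(\mathbb Ea^{q-1}\big)^{(q-2)_+/(q-1)}.$$
The last exponent is less than one, so $\mathbb Ea^{q-1}\le C_q$. ∎

Now fix $x$ and drop it from the notation. For $h(y)<h(x)$, define
$$\xi_y=\Big(\frac{\widehat Q_y\widehat U}{(Q_y\widehat U^q)^{1/q}}-1\Big)_+.$$
If the denominator vanishes, the numerator vanishes almost surely, and we set $\xi_y=0$.

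The values of $\widehat U$ at step $h(y)+1$ are independent of the samples at $y$. Conditioning on them, Lemma A.1 gives $\mathbb E\xi_y^{q-1}\le C_qb^{1-q}$. For $\Xi=\sum_{h<h(x)}\max_{y:h(y)=h}\xi_y$, condition (6.1) then yields
$$\mathbb E\,\Xi^{q-1}\le H^{(q-2)_+}\sum_y\mathbb E\xi_y^{q-1}\le1/4.$$
So $\Xi\le1$ with probability at least $3/4$.

If $\widehat\pi$ selects the triple $y$ at node $z$, then
$$\widehat U(z)^q\le e^{q\xi_y}Q_y\widehat U^q,\qquad U(z)=Q_yU.$$
At step $h(x)$, the functions $\widehat U^q$ and $U$ are the same indicator. Backward induction gives $\widehat U^q\le e^{q\Xi}U$. ∎

### A.3 Proof of Lemma 6.3

We use the martingale inequalities of Burkholder (1973). For martingale differences $\zeta_i$ and $q>1$,
$$\mathbb E\Big|\sum_i\zeta_i\Big|^q\le C_q\sum_i\mathbb E|\zeta_i|^q+C_q\mathbf 1\{q>2\}\,\mathbb E\Big(\sum_i\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]\Big)^{q/2}.\tag{A.1}$$

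Suppose that alternative 1 fails. Write $G=G^x$, $p=p^x(z)$ and $T=T^x(z)>0$. For $y\in\mathcal Y(z,x)$, let $w_y\le p^y(z)$ be the probability that $\pi^x$ visits $y$ from $z$ under $Q$. Define
$$B_r=\sum_yw_y^r\,Q_yG^r,\qquad\eta=\frac{2H^{(q-2)_+}M}{c\,b^{q-1}}.$$
The failure of alternative 1 gives $\mathbb EB_q\le2MT/c$.

Let $Z_{y,1},\dots,Z_{y,b}$ be the next nodes sampled at $y$. The value difference identity reads
$$G(z)-p=\sum_yw_y(\widehat Q_y-Q_y)G=\sum_{y,i}\zeta_{y,i},\qquad\zeta_{y,i}=\frac{w_y}{b}\big(G(Z_{y,i})-Q_yG\big).$$
Reveal the samples one at a time, from later steps to earlier ones. The $\zeta_{y,i}$ are then martingale differences. Their predictable quadratic variation is at most $B_2/b$, and
$$\sum_{y,i}\mathbb E|\zeta_{y,i}|^q\le2^qb^{1-q}\,\mathbb EB_q\le2^q\eta T.$$

For $q>2$ we must also bound $B_2$. The part of $B_1$ that comes from step $h$ is the conditional expectation of $G(z)$ given the samples after step $h$. Jensen's and Minkowski's inequalities give $\mathbb EB_1^q\le H^qT$. By Hölder's inequality,
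$$B_2\le B_1^{(q-2)/(q-1)}B_q^{1/(q-1)}.$$
Applying Hölder's inequality again, now to the expectation,
$$\mathbb E(B_2/b)^{q/2}\le b^{-q/2}(\mathbb EB_1^q)^{\frac{q-2}{2(q-1)}}(\mathbb EB_q)^{\frac q{2(q-1)}}\le\eta^{\frac q{2(q-1)}}\,T.$$

By (6.1), we can make $\eta$ small enough that (A.1) gives $\mathbb E|G(z)-p|^q\le8^{-q}T$. The triangle inequality in $L^q$ then gives $p\ge\frac78T^{1/q}$. Markov's inequality gives $|G(z)-p|\le\frac12T^{1/q}$ with probability at least $1-4^{-q}\ge3/4$. On that event $G(z)\ge T^{1/q}/4$, which is alternative 2. ∎

### A.4 Proof of (5.3)

We use the method-of-types bound (Cover and Thomas, 2006, Theorem 11.2.1). The empirical law $\widehat\nu$ of $m$ draws from a law $\nu$ on $S+1$ points satisfies
$$\Pr\big(\mathrm{KL}(\widehat\nu\|\nu)>t\big)\le(m+1)^{S+1}e^{-mt}.\tag{A.2}$$

Let $m(x)$ and $m(i)$ be the online counts. Put
$$\Delta_i^2=\sum_{s'}\Big(\sqrt{\widetilde P_i(s')}-\sqrt{P^\circ_i(s')}\Big)^2\le\min\{2,\mathrm{KL}(\widetilde P_i\|P_i^\circ)\},$$
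and write $\Delta_x=\Delta_i$ for $x\in i$. The successive transitions from a row can be read from an i.i.d. sequence. Apply (A.2) to each prefix of length at most $KH$, and apply a Chernoff bound to each binomial count $m(x)$. With probability at least $1-\delta/6$,
$$\Delta_i^2\le CL/m(i),\qquad m(x)\ge Kd^{ex}(x)/2-4\iota\tag{A.3}$$
for all $i$ and $x$. Since $\iota\le CL$, it follows that
$$\Delta_x^2\le C\min\big\{1,\ L/(Kd^{ex}(x))\big\}.\tag{A.4}$$

Fix a reward and a deterministic policy $\pi$, and let $\widetilde V$ be its value function under $\widetilde P$. Define
$$e_x=(\widetilde P_x-P_x^\circ)\widetilde V,\qquad\mathcal E=\sum_xd^\pi(x)|e_x|.$$
By the value difference identity, $\mathcal E$ bounds the error in the estimated value of $\pi$. Hence $\mathrm{Gap}\le2\sup_{\pi,r}\mathcal E$. Total variation is at most $\Delta_x$, so $|e_x|\le H\Delta_x$.

For $q\ge2$ we have $\min\{1,\sqrt u\}\le u^{1/q}$. Combining (A.4) and (5.2) gives
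$$d^\pi(x)|e_x|\le C_qH(ML/K)^{1/q}.$$
A deterministic policy can visit at most $HS$ triples, which proves (5.3). The failure probabilities sum to less than $\delta$. ∎

### A.5 Proof of Theorem 5.2

For large $C$, the assumption gives (5.2) with $q=4/3$. It also gives $\lambda\le1/(H^4S^3A)$. Write $d^\pi(i)=\sum_{x\in i}d^\pi(x)$.

**The balanced design.** First-order optimality of $\pi_{bal}$ gives, for every $\pi$,
$$\sum_i\frac{\widehat d^\pi(i)+\lambda}{\widehat d^{bal}(i)+\lambda}\le D.$$
By (A.2), with probability at least $1-\delta/12$, the empirical law of the $n$ draws at each triple has divergence at most $\beta$ from $Q_x$. By the chain rule, the two trajectory laws of any policy then have divergence at most $H\beta$.

The square roots of the two probabilities of any event therefore differ by at most $\sqrt{H\beta}$. Thus $\widehat d^\pi(i)+\lambda$ is within a factor two of its counterpart under $Q$. With Lemma 6.1,
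$$\sum_i\frac{d^\pi(i)}{d^{bal}(i)+\lambda}\le CD.\tag{A.5}$$
We bound $\mathcal E$ by splitting the rows into three classes.

**Rows with $d^{bal}(i)<\lambda$.** By (A.5), their total $d^\pi$-mass is at most $CD\lambda$. By (A.4), (5.2) and Hölder's inequality, their triples contribute at most
$$CH\sqrt{ML/K}\sum_xd^\pi(x)^{1/3}\le CH\sqrt{ML/K}\,(H^2S^2D\lambda)^{1/3}\le CH\sqrt{DL/K}.$$
The last step uses $H^2S^2D\lambda\le D/(HM)\le(D/M)^2$.

**Other rows with $Kd^{ex}(i)<16H\iota$.** Outside the first class, (A.5) gives $\sum_id^\pi(i)/d^{ex}(i)\le CD$. The present class therefore has $d^\pi$-mass at most $CDH\iota/K$. It contributes at most $CH^2DL/K$.

**Remaining rows.** Here (A.3) gives $m(i)\ge Kd^{ex}(i)/4$. Summing over this class,
$$\Gamma:=\sum_id^\pi(i)\Delta_i^2\le CDL/K.$$
Apply the identity $\tilde p-p=2\sqrt p(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2$ to the centered function $\widetilde V-P_x^\circ\widetilde V$. With $\sigma_x^2=\mathrm{Var}_{P_x^\circ}(\widetilde V)$, this gives
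$$|e_x|\le2\Delta_x\sigma_x+H\Delta_x^2.$$
Telescoping along a trajectory of $\pi$, with nodes $z_h$ and triples $x_h$,
$$\sum_xd^\pi(x)\sigma_x^2\le\sum_h\mathbb E^\pi\big[\widetilde V(z_h)^2-(P^\circ_{x_h}\widetilde V)^2\big]\le2H\sum_h\mathbb E^\pi|r(x_h)+e_{x_h}|\le2H^2+2H\mathcal E.$$
By Cauchy–Schwarz, this class contributes at most
$$2\sqrt{\Gamma(2H^2+2H\mathcal E)}+H\Gamma\le\mathcal E/2+CH\sqrt\Gamma+CH\Gamma.$$
Adding the three contributions and rearranging proves the theorem. ∎

## Appendix B. Lower bound

### B.1 Proof of Theorem 5.3

**Construction.** We chain $k$ copies of a waiting state followed by a tree, a gadget from Domingues et al. (2021). The states are the initial state $w$, a holding state $v$, an absorbing state $\bot$, and a binary tree of depth $\ell=\lfloor\log_2S\rfloor-2$. Put
$$\tau=\lfloor(H-2)/k\rfloor,\qquad p=\frac1{8kn},\qquad\Delta=\frac{3\varepsilon}{p^k}\le\frac1{10\sqrt n}.$$

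The first $k\tau$ steps form $k$ stages of length $\tau$. Before the last step of a stage, the dynamics are as follows:

- At $w$, action 1 stays at $w$ and every other action moves to the root.
- At an inner node, action 1 moves left and every other action moves right.
- The state $v$ stays at $v$.

At the last step of a stage, $v$ moves to $w$. All probability not otherwise assigned goes to $\bot$.

A *door* is a triple whose state is a leaf and whose position within its stage is in $\{\ell+2,\dots,\tau-1\}$. Every door can be reached with certainty from $w$ at the start of its stage. The number of doors per stage is
$$m=(\tau-\ell-2)2^\ell A\ge\frac{3H}{4k}\cdot\frac S8\cdot A\ge\frac M{11k}.$$
Stage $j$ has one secret door $\theta_j$, which leads to $v$ with probability $p$.

Call the node $(k\tau+1,w)$ the *gate*. There, action 1 leads to $v$ with probability $1/2+\sigma\Delta$, where $\sigma\in\{+1,-1\}$. Every other action does so with probability $1/2$. The only reward is 1, at $v$ at step $k\tau+2$.

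**The sign must be identified.** Fix $\theta$. A policy reaches the gate with probability at most $p^k$, so its values under the two signs sum to at most $p^k$. The optimal values sum to $p^k(1+\Delta)=p^k+3\varepsilon$. No policy is therefore $\varepsilon$-optimal for both signs.

**The data carry little information.** Draw $\theta$ uniformly. Let $E$ be the event that no secret door leads to $v$ in the offline data. In every instance, $\Pr(E)=(1-p)^{kn}\ge7/8$. Let $\mathbb P_\sigma$ be the joint law of $\theta$, the learner's random seed and all data, conditional on $E$.

Under either law the learner fails with probability at most $2/7$. The laws are thus at total variation distance at least $3/7$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)>1/3$.

Given $E$, the offline data are independent of $\theta$, and hence so are the $K$ policies. An episode tries at most one door in stage $j$, and its choice is independent of $\theta_j$. Each episode therefore reaches the gate with probability at most $(p/m)^k$.

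Only samples of action 1 at the gate depend on $\sigma$, and each contributes divergence at most $16\Delta^2$. By the chain rule,
$$\frac13<16\Delta^2\big(n+K(p/m)^k\big).$$
Since $16\Delta^2n\le1/6$, we obtain $K\ge(mp)^k/(864\varepsilon^2)$. Finally, $mp\ge M/(88k^2n)$. ∎

### B.2 Proof of Corollary 5.4

We may assume $n\le M$. Take $k=\lceil\log M\rceil$ and $\varepsilon=(8kn)^{-k}/(30\sqrt n)$. Theorem 5.3 gives
$$\Big(\frac M{88k^2n}\Big)^k\le864M^B\log^B(e/\varepsilon)\,(30\sqrt n)^{q-2}(8kn)^{k(q-2)}.$$
Here $\log(e/\varepsilon)=O(\log^2M)$. Taking $k$-th roots gives $M\le C_{q,B}k^qn^{q-1}$. ∎

## Appendix C. Linear MDPs

We prove Theorem 5.5 by building policies with an additive coverage error and then chaining them to remove it. Write $\phi_h=\phi(s_h,a_h)$.

We use barycentric spanners (Awerbuch and Kleinberg, 2008). Every finite subset of $\mathbb R^m$ contains at most $m$ elements that express all its members with coefficients in $[-1,1]$. In particular, each state has a set $\mathcal A_s$ of at most $d$ actions such that, for all $\theta$,
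$$\max_a|\langle\phi(s,a),\theta\rangle|\le\sum_{a\in\mathcal A_s}|\langle\phi(s,a),\theta\rangle|.\tag{C.1}$$

**Approximate coverage.** Let $\eta=1/(32H^3d^{13/2})$, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. For $v$ in the net, let $a_v(s)$ maximize $\langle\phi(s,a),v\rangle$. Let $\Pi_0$ consist of the policies that use such a rule at every step.

For $\pi\in\Pi_0$ we have $\mathbb E^\pi[\phi_l\mid s_t,a_t]=F^\pi_{t,l}\phi_t$, where $F^\pi_{t,l}$ is a product of matrices
$$F_{h,v}=\sum_{s'}\phi(s',a_v(s'))\mu_h(s')^\top.$$
Each such product has norm at most $\sqrt d$. Indeed, for $t<l$, $(F^\pi_{t,l})^\top u=\sum_{s'}f(s')\mu_t(s')$ for a function with $|f|\le\|u\|$.

Estimate each $F_{h,v}$ by least squares. Each entry of the estimate is unbiased. It is a weighted sum of independent variables in $[-1,1]$, with squared weights summing to at most $1/n$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these matrices have operator error at most
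$$\gamma=C\sqrt{d^3\log(Hd/\delta)/n}.$$
Expanding the products gives $\|\widehat F^\pi_{t,l}-F^\pi_{t,l}\|\le\sqrt d\big((1+\gamma\sqrt d)^H-1\big)\le\eta$.

Define a *leg* $\rho_{t,h}$ for steps $t,\dots,h$. At steps $t$ and $h$ it acts uniformly on $\mathcal A_s$. In between, it follows a uniformly chosen policy $\pi_i$ from a spanner of $\{\widehat F^\pi_{t,h-1}:\pi\in\Pi_0\}$, which has at most $d^2$ members. Put $\kappa=d^{-4}$. We claim that from every state $s$ at step $t$, for every $g=\min\{1,|\langle\phi_h,\theta\rangle|\}$,
$$\mathbb E^{\rho_{t,h}}g\ge\kappa\Big(\max_\pi\mathbb E^\pi g-\frac\kappa{8H^2}\Big).\tag{C.2}$$

For $h=t$ this follows from (C.1). For $h>t$, let $f(s')=\max_ag(s',a)$ and write $P_{h-1}f=\langle\phi,u\rangle$ with $\|u\|\le\sqrt d$. The optimal action values for terminal reward $f$ are linear with coefficient norm at most $\sqrt d$. Rounding their directions to the net loses at most $2H\sqrt d\,\eta$.

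Now expand in the spanner. Each $u^\top F^{\pi_i}_{t,h-1}\phi(s,a)$ is an expectation of $f$ and is nonnegative. So, for some action $a$,
$$\max_\pi\mathbb E^\pi g\le\sum_iu^\top F^{\pi_i}_{t,h-1}\phi(s,a)+(2H+d^2+1)\sqrt d\,\eta.$$
The last term is at most $\kappa/(8H^2)$. Choosing $i$ uniformly loses a factor of at most $d^2$. By (C.1), the first and last actions each lose a factor of at most $d$. This proves (C.2).

**Removing the additive error.** Let Chain$(t,h)$ draw $l$ uniformly from $\{t,\dots,h\}$ and play $\rho_{t,l}$. If $l<h$, it continues with an independent Chain$(l+1,h)$. All random choices can be made before the episode, so this is a mixture of deterministic Markov policies.

Fix $h$ and $\theta$, and put $g_h=|\langle\phi_h,\theta\rangle|$. Let $V_t(s)$ be the largest expectation of $g_h$ from $(t,s)$, and let $W_t(s)$ be the expectation of $g_h^2$ under Chain$(t,h)$. We show by backward induction that
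$$W_t\ge c_0V_t^2,\qquad c_0=\kappa^2/(16H).$$

Let $v=V_t(s)>0$ and $\Lambda=4Hv/\kappa$. For $t\le l<h$, put $g_l=P_l[V_{l+1}\mathbf 1\{V_{l+1}>\Lambda\}]$, a nonnegative linear function of the features. Under an optimal deterministic policy $\pi$, the process $V_l(s_l)$ is a martingale. Let $\tau$ be the first step at which it exceeds $\Lambda$, with $\tau=\infty$ if there is none. Optional stopping gives
$$v=\sum_{l=t}^h\mathbb E^\pi[\mathbf 1\{\tau>l\}g_l]\le\sum_{l=t}^h\mathbb E^\pi\min\{\Lambda,g_l\},$$
because $g_l\le V_l(s_l)\le\Lambda$ on $\{\tau>l\}$.

Put $m_l=\mathbb E^{\rho_{t,l}}g_l$. Applying (C.2) to $\min\{1,g_l/\Lambda\}$ and summing gives $\sum_lm_l\ge\kappa v/2$. The induction hypothesis gives $P_lW_{l+1}\ge c_0\Lambda g_l$, so
$$W_t(s)\ge\frac1H\Big(m_h^2+c_0\Lambda\sum_{l<h}m_l\Big).$$
Either $m_h$ or $\sum_{l<h}m_l$ is at least $\kappa v/4$. In both cases $W_t(s)\ge c_0v^2$.

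Let $\pi_{ex}$ play Chain$(1,h)$ for a uniform $h$, followed by a fixed action. For all $h$ and $\theta$ we have shown that
$$\Big(\max_\pi\mathbb E^\pi|\langle\phi_h,\theta\rangle|\Big)^2\le16H^2d^8\,\mathbb E^{\pi_{ex}}\langle\phi_h,\theta\rangle^2.\tag{C.3}$$

**Planning.** Run least-squares value iteration on the online data. At step $h$, regress $\widehat V_{h+1}(s_{h+1})$ on $\phi_h$ over $\|w\|\le H\sqrt d$, obtaining $\widehat w_h$. Act greedily for $r_h+\langle\phi,\widehat w_h\rangle$, and let $\widehat V_h$ be its maximum clipped to $[0,H-h+1]$. The true regression coefficient is feasible, and the error $e_h=\langle\phi,\widehat w_h\rangle-P_h\widehat V_{h+1}$ is linear in $\phi$.

For every reward, the target is a clipped maximum of linear functions with a parameter of norm at most $2H\sqrt d$. The excess squared loss is bounded by $CH^2d$, and its second moment is at most $CH^2d$ times its mean. It is Lipschitz in the $2d$ parameters of the predictor and the target, with constant polynomial in $H$ and $d$. Bernstein's inequality on a net of these parameters gives, with probability at least $1-\delta/2$, for all steps and rewards,
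$$\mathbb E^{\pi_{ex}}e_h^2\le CH^2d^2\log(KHd/\delta)/K.$$
Clipping does not increase the Bellman error. Telescoping along the optimal and greedy policies therefore bounds the suboptimality by $2\sum_h\max_\pi\mathbb E^\pi|e_h|$. Applying (C.3) completes the proof. ∎
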